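# REVERSE CONVEX PROBLEMS: RANDOM TIE-BREAKING AND THE NUMBER OF DEEP COMPONENTS

Claude

*Autonomous unpublished manuscript*

We study a linear program with $m$ inequalities, in a fixed dimension $n\ge3$, from whose polytope an ellipsoid is removed. Put $q=\lfloor n/2\rfloor$ and

$$\Phi=\varepsilon^{-(n-1)/2}\min\{1,\ m\varepsilon^{(n-1)/2}\}^{1/q},\qquad 0<\varepsilon\le 1 .$$

Suppose that a feasible point is improved by one lying outside the ellipsoid enlarged by the factor $1+\varepsilon$. Then $O(\Phi)$ linearized problems detect its nonoptimality with probability at least $1/2$. They use random directions, and facet normals with ties broken at random. Moreover, only $O(\Phi)$ components of the feasible set reach that far. For small $\varepsilon$ and $m\ge\varepsilon^{-(n-q-1)/2}$ both orders are best possible, the first among all lists of lexicographic linearized problems chosen in advance, independently of the right-hand side.

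## 1. Introduction

Our subject is the problem

$$\begin{aligned}&\text{minimize }\langle d,x\rangle,\\ &\text{subject to }x\in P=\{x\in\mathbb R^n\mid Ax\le b\},\\ &g(x)=\tfrac12\langle Qx,x\rangle-\gamma\ge0,\end{aligned}\tag{LRCP}$$

where $d\neq0$, $A$ has nonzero rows $a^1,\dots,a^m$, $P$ is bounded and full dimensional, $Q$ is positive definite, and $\gamma>0$. A linear substitution turns the last constraint into $|x|\ge1$, and we work in these coordinates. A point is called *$\varepsilon$-deep* if $|x|\ge1+\varepsilon$. A connected component of the feasible set is $\varepsilon$-deep if it contains such a point.

The method of [12, 13] tests a feasible point $z$ by maximizing finitely many linear functions over

$$F(z)=\{x\in P\mid\langle d,x\rangle\le\langle d,z\rangle\}.$$

A maximizer $u$ with $|u|>1$ starts a new local search. Tseveendorj [13, Proposition 4.1] shows that the $m+1$ directions $a^1,\dots,a^m,d$ form a "resolving set." Such a direction, however, is usually maximized by a whole facet of $F(z)$. The proof exhibits one maximizer that passes the test, and a solver may return another. The same paper mentions a second recipe, the random directions used in [6].

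This raises a question. *What do the two recipes guarantee together when the ties are broken at random, and could other directions do better?* Since one linearized problem leads to at most one component, a companion question is how many $\varepsilon$-deep components there can be.

Two classical bounds are available. A $\sqrt\varepsilon$-net of directions, as in [1, 2], gives $O(\varepsilon^{-(n-1)/2})$ for both questions. McMullen's upper bound theorem [9] gives $O(m^q)$ components, where $q=\lfloor n/2\rfloor$. For the related problem of holes in unions of equal balls, the maximal order without tolerance is found in [4], and a bound linear in the number of balls for a fixed tolerance in [3]. We know of no earlier result giving the joint dependence on $m$ and $\varepsilon$.

We prove that

$$\Phi(m,\varepsilon)=\varepsilon^{-(n-1)/2}\min\{1,\ m\varepsilon^{(n-1)/2}\}^{1/q}\tag{1.1}$$

bounds both quantities up to a factor depending on $n$. It is their exact order when $\varepsilon$ is small and

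$$m\ge\varepsilon^{-(n-q-1)/2}.\tag{1.2}$$

Here the linearized problems are chosen in advance, without looking at $b$ or $z$, and ties are broken lexicographically. Thus the number of deep components first grows like $m^q$, and grows like $m^{1/q}$ just before it saturates. For $n=4$, small $\varepsilon$ and all $m\ge8$, its maximum has order

$$\min\{m^2,\ m^{1/2}\varepsilon^{-3/4},\ \varepsilon^{-3/2}\}.$$

For $n\ge5$ an intermediate range of $m$ remains open.

Section 2 proves an inequality between the external angles of a polytope and those of its facets. Section 3 applies it to the algorithm. Section 4 constructs the polytopes that attain the bounds.

Throughout, $n\ge3$ and $0<\varepsilon\le1$. The letters $c,C$ denote positive constants that depend only on $n$ and may change from line to line. We write $B$ for the closed unit ball and $N(P,u)$ for the normal cone of $P$ at $u$.

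## 2. An inequality for external angles

For a cone $\sigma\subset\mathbb R^n$ put $\mu(\sigma)=\operatorname{vol}(\sigma\cap B)/\operatorname{vol}B$. This is the probability that a standard Gaussian vector lies in $\sigma$. If $\sigma$ is *simplicial*, that is, generated by a basis $a_1,\dots,a_n$, put

$$\alpha(\sigma)=\mu(\sigma),\qquad\beta(\sigma)=\sum_{i=1}^n\mu(\sigma+\mathbb Ra_i).$$

We need the inequality of Rogers and Shephard [10]. If $K\subset\mathbb R^n$ is a convex body and $\pi$ is the orthogonal projection onto a $k$-dimensional subspace $H$, then for every $x$

$$\operatorname{vol}_k(\pi K)\,\operatorname{vol}_{n-k}\bigl(K\cap(x+H^\perp)\bigr)\le\binom nk\operatorname{vol}K.\tag{2.1}$$

The first lemma bounds from below the angle of a needle-shaped cone at its median generator. The use of a middle vertex goes back to [7] in the plane, and a similar halving appears in [11].

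**LEMMA 2.1.** *Let $\sigma$ be simplicial, let $\theta$ be a unit vector in a two-dimensional subspace $E$, and let $0<r\le s\le1$. Suppose that*

$$\operatorname{dist}(\xi,\mathbb R\theta)\le s|\xi|,\qquad\operatorname{dist}(\xi,E)\le r|\xi|,\qquad\forall\xi\in\sigma.$$

*Then $\beta(\sigma)\ge c\,\alpha(\sigma)\,r^{1-n}(r/s)^q$.*

*Proof.* For $r\ge1/2$ it is enough that $\beta\ge\alpha$. So let $r<1/2$. No nonzero vector of $\sigma$ is orthogonal to $E$, and hence the projection of $\sigma$ onto $E$ is a pointed cone. Choose orthonormal coordinates $(h,e,y)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ in which $E=\{y=0\}$ and this projection is $\{|e|\le Lh\}$, with $0<L<\infty$. Then

$$|y|\le2r\sqrt{h^2+e^2}\quad\text{on }\sigma.\tag{2.2}$$

Scale and number the generators so that

$$a_i=(1,e_i,y_i),\qquad-L=e_1\le\dots\le e_n=L.$$

The index $n-q$ has $q$ indices above it and $n-q-1$ below it, and both numbers lie between $1$ and $q$. Reversing the $e$-axis if necessary, we therefore obtain an index $k$ with

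$$e_k\le0,\qquad 2\le k\le n-1,\qquad n-k\le q.$$

Put $t=\min\{1,L\}$. Then $t\le2s$. This is trivial for $s\ge1/2$. For $s<1/2$ the projected cone lies within the angle $\arcsin s$ of $\theta$ or of $-\theta$, so $L\le s/\sqrt{1-s^2}$.

Let $D=|\det(a_1,\dots,a_n)|$. The simplex $\operatorname{co}\{0,a_1,\dots,a_n\}$ has volume $D/n!$ and width $2L$ along the $e$-axis. The set $\sigma\cap B$ lies in the part of it where $|e|\le1$. By (2.1), applied to the projection onto that axis,

$$\alpha(\sigma)\le CDt/L.\tag{2.3}$$

Suppose first that $L<r$. Then $|e_i|\le r$ and $|y_i|\le3r$. The points $\lambda_0a_1+\sum_{i\ge2}\lambda_i(a_i-a_1)$ with $\lambda_0\in[0,r]$ and $\lambda_i\in[0,1]$ lie in $(\sigma+\mathbb Ra_1)\cap CrB$ and fill the volume $rD$. Hence $\beta\ge cDr^{1-n}\ge c\alpha r^{1-n}$, which suffices.

Now let $r\le L$, so that $r\le t$. We claim that there is $\kappa\in\mathbb R^{n-2}$ with $|\kappa|\le3r$ such that the linear map $\tilde y=y-e\kappa$ satisfies

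$$|\tilde y(a_i)|\le8r,\qquad i=1,\dots,n.\tag{2.4}$$

For $L\le1$ take $\kappa=0$. For $L>1$ take $\kappa=y_n/L$, so that $\tilde y(a_n)=0$. If $e_i\le0$, the vector $a_i+(|e_i|/L)a_n\in\sigma$ has $e=0$ and $h\le2$, and (2.2) gives $|\tilde y(a_i)|\le4r$. If $e_i>0$, the same argument for $a_i+(e_i/L)a_1$ gives $|\tilde y(a_i)|\le4r+|\tilde y(a_1)|\le8r$.

Consider the points

$$\xi=\lambda_0a_1+\sum_{i\ne k}\lambda_i(a_i-a_k),\tag{2.5}$$

where

$$\lambda_0\in[r,2r],\qquad\lambda_i\in[0,1]\ \ (1\le i<k),\qquad\lambda_i\in\Bigl[0,\frac r{2nt}\Bigr]\ \ (k<i<n),$$

and $\lambda_n$ is any number for which $e(\xi)\in[r,2r]$.

Without the term $i=n$, the sum (2.5) has $e$-coordinate at least $-(n+1)L$ and at most $-rL+rL/t\le r$. Since $L\le e_n-e_k\le2L$, the admissible values of $\lambda_n$ form an interval of length at least $r/(2L)$ inside $[0,n+3]$. Thus $\xi\in\sigma+\mathbb Ra_k$. Also $|\xi|\le Cr$, because $h(\xi),e(\xi)\in[r,2r]$ and $|\tilde y(\xi)|\le Cr$ by (2.4).

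The linear map (2.5) has determinant $\pm D$. So these points fill a volume of at least

$$D\cdot r\cdot\Bigl(\frac r{2nt}\Bigr)^{q-1}\frac r{2L}\ \ge\ c\,\frac{Dt}L\,r\Bigl(\frac rt\Bigr)^q.$$

Dividing by $\operatorname{vol}(CrB)$ and using (2.3) and $t\le2s$ completes the proof. $\square$

For a unit vector $\theta$ and $0<\rho\le1$, let

$$\Gamma(\theta,\rho)=\{\xi\mid\langle\xi,\theta\rangle\ge0,\ \operatorname{dist}(\xi,\mathbb R\theta)\le\rho|\xi|\}.$$

**LEMMA 2.2.** *Let $\sigma$ be simplicial and put $\omega=\mu(\sigma\cap\Gamma(\theta,\rho))$. Then*

$$\alpha(\sigma)^{q-1}\beta(\sigma)\ge c\,\omega^q\rho^{1-n},\qquad\beta(\sigma)\ge c\,\omega\rho^{-2}.\t\tag{2.6}$$

*Proof.* Put $K=\sigma\cap B$. Let $\xi_1\in K$ be farthest from $\mathbb R\theta$, at distance $s'$. Let $\xi_2\in K$ be farthest from $E=\operatorname{span}\{\theta,\xi_1\}$, at distance $r'$. Then $0<r'\le s'\le1$, and Lemma 2.1 applies with $s=\max\{s',\rho\}$ and $r=\max\{r',\rho\}$.

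Project onto the plane $\theta^\perp\cap\operatorname{span}\{\theta,\xi_1,\xi_2\}$. The image of $K$ contains a triangle of area $s'r'/2$. By (2.1), every fibre of $K$ has volume at most $C\operatorname{vol}K/(s'r')$. The image of $K\cap\Gamma(\theta,\rho)$ lies in a rectangle with sides $2\min\{s',\rho\}$ and $2\min\{r',\rho\}$. Therefore

$$\alpha\ge c\,\omega\,sr\rho^{-2}.$$

Together with Lemma 2.1 this yields

$$\alpha^{q-1}\beta\ge c\,\omega^q\rho^{-2q}r^{2q+1-n},\qquad\beta\ge c\,\omega\rho^{-2}r^{q+2-n}s^{1-q}.$$

Now (2.6) follows from $\rho\le r\le s\le1$, $2q+1\ge n$ and $1\le q\le n-2$. $\square$

Let $F$ be a full-dimensional polytope and let $v\in F$ be $\varepsilon$-deep. Denote by $X(v)$ the set of vertices $u$ of $F$ such that the segment $[u,v]$ misses $B$. Put

$$U(v)=\sum_{u\in X(v)}\mu(N(F,u)),\qquad V(v)=\sum_{u\in X(v)}\ \sum_{F'\ni u}\mu(N(F',u)),$$

where $F'$ runs over the facets of $F$. Thus $U(v)$ is the probability that a Gaussian objective is maximized over $F$ at a point of $X(v)$, and $V(v)$ is the sum of the same probabilities for the facets.

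**THEOREM 2.3.** *For every such $F$ and $v$,*

$$U(v)^{q-1}\,V(v)\ge c\,\varepsilon^{(n-1)(q-1)/2}.\tag{2.7}$$

*Moreover, $U(v)\ge c\,\varepsilon^{(n-1)/2}$ and $V(v)\ge c\,\varepsilon^{(n-3)/2}$.*

*Proof.* Put $\rho=\sqrt\varepsilon/2$ and $\Gamma=\Gamma(v/|v|,\rho)$. Every unit vector $\xi\in\Gamma$ satisfies

$$\langle\xi,v\rangle\ge(1+\varepsilon)\sqrt{1-\rho^2}>1.$$

So a vertex maximizing $\xi$ belongs to $X(v)$, and the cones $N(F,u)$ with $u\in X(v)$ cover $\Gamma$. In particular $U(v)\ge\mu(\Gamma)\ge c\rho^{n-1}$.

Triangulate each of these cones using only its extreme rays, which are outer normals of facets. Suppose that the normal $a$ of a facet $F'$ is a generator of a piece $\sigma\subset N(F,u)$. Then $\sigma+\mathbb Ra\subset N(F',u)$. For different pieces $\sigma$ these sets have disjoint interiors, being the tangent cones of the pieces at $a$. Summing over all pieces, we get

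$$U(v)=\sum\alpha(\sigma),\qquad V(v)\ge\sum\beta(\sigma),\qquad\sum\mu(\sigma\cap\Gamma)\ge c\rho^{n-1}.$$

The second inequality in (2.6) now gives $V(v)\ge c\rho^{n-3}$. The first, with Hölder's inequality, gives

$$U(v)^{1-1/q}V(v)^{1/q}\ge\sum\alpha(\sigma)^{1-1/q}\beta(\sigma)^{1/q}\ge c\rho^{(n-1)(1-1/q)},$$

which is (2.7). $\square$

**COROLLARY 2.4.** *Let $F$ have at most $m$ facets, and let $v^1,\dots,v^N\in F$ be $\varepsilon$-deep points with pairwise disjoint sets $X(v^j)$. Then $N\le C\Phi(m,\varepsilon)$.*

*Proof.* We have $\sum_jU(v^j)\le1$ and $\sum_jV(v^j)\le m$. The first bound gives $N\le C\varepsilon^{-(n-1)/2}$. Hölder's inequality and (2.7) give $cN\varepsilon^{(n-1)(1-1/q)/2}\le m^{1/q}$. $\square$

To approximate $B$ within $\varepsilon$ in all directions, the order of the number of facets needed is $\varepsilon^{-(n-1)/2}$ (see [1, 2]). The next statement shows that a fraction $\delta$ of the directions already requires $c\,\delta^q\varepsilon^{-(n-1)/2}$ facets.

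**COROLLARY 2.5.** *Let $F\subset B$ be a full-dimensional polytope with at most $m$ facets, and let $\varepsilon\le1/4$. The unit vectors $\theta$ with $\max_{x\in F}\langle\theta,x\rangle\ge1-\varepsilon$ have normalized measure at most $C(m\varepsilon^{(n-1)/2})^{1/q}$.*

*Proof.* Put $R=(1-2\varepsilon)^{-1}$ and $\ell=\sqrt{R^2-1}\le C\sqrt\varepsilon$. For each such $\theta$ there is $v\in RF$ with $\langle\theta,v\rangle\ge1+\varepsilon$, and then $|v-\theta|\le\ell$. Form $X(v)$ in $RF$. If $u\in X(v)$, the midpoint of $[u,v]$ lies outside $B$, so $|u-v|\le2\ell$.

By Corollary 2.4, a maximal $7\ell$-separated set of such $\theta$ has at most $C\Phi(m,\varepsilon)$ elements. The caps of radius $7\ell$ around them cover all such $\theta$. $\square$

## 3. Algorithm and its probability of success

*Definition 3.1.* A *trial* is an ordered basis $(\xi^1,\dots,\xi^n)$ of $\mathbb R^n$. Its *outcome* is the vertex $u$ obtained by maximizing $\langle\xi^1,\cdot\rangle$ over $F(z)$, then $\langle\xi^2,\cdot\rangle$ over the set of maximizers, and so on. The trial *succeeds* if $|u|>1$.

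A feasible point $z$ is *$\varepsilon$-improvable* if $\langle d,v\rangle<\langle d,z\rangle$ for some $\varepsilon$-deep point $v\in P$.

Success is exactly the test in Step 5 of [13, Algorithm 3.1], whose value in our coordinates is a positive multiple of $|u|-1$. Put $a^{m+1}=d$.

**ALGORITHM 3.2** (one random trial).

*Step 1.* Draw a standard Gaussian vector $\zeta$ and toss a fair coin.

*Step 2.* On heads, let $u$ maximize $\langle\zeta,\cdot\rangle$ over $F(z)$.

*Step 3.* On tails, draw $i$ uniformly from $\{1,\dots,m+1\}$. Let $u$ maximize $\langle\zeta,\cdot\rangle$ among the maximizers of $\langle a^i,\cdot\rangle$ over $F(z)$.

*Step 4.* Report success if $|u|>1$.

The point $u$ is almost surely unique, so the remaining vectors of the basis are immaterial. The algorithm does not use $\varepsilon$.

**THEOREM 3.3.** *If $z$ is $\varepsilon$-improvable, then Algorithm 3.2 succeeds with probability at least $c/\Phi(m,\varepsilon)$. Hence $T$ independent runs all fail with probability at most $\exp(-cT/\Phi(m,\varepsilon))$.*

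*Proof.* Take $v$ as in Definition 3.1. The polytope $F=F(z)$ is full dimensional, and each of its facets is the set of maximizers of some $a^i$. Every outcome in $X(v)$ is a success. So the probability of success is at least

$$\frac{U(v)}2+\frac{V(v)}{2(m+1)}\ge\frac12\max\Bigl\{U(v),\ U(v)^{1-1/q}\Bigl(\frac{V(v)}{m+1}\Bigr)^{1/q}\Bigr\}.$$

It remains to apply Theorem 2.3. $\square$

*Remark 3.4.* Suppose that only the $m+1$ directions of [13] are used, once each, with independent Gaussian tie-breaking. For an $\varepsilon$-improvable $z$, one of them succeeds with probability at least $1-e^{-V(v)}\ge c\,\varepsilon^{(n-3)/2}$. For $n=3$ this bound is an absolute constant.

## 4. Example of a polytope attaining the bounds

Write $x=(x',x_n)$, and let $e_n$ now denote the last coordinate vector.

**PROPOSITION 4.1.** *There is $\varepsilon_0=\varepsilon_0(n)>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and (1.2) holds, then there are a polytope $P_0$, given by at most $m-1$ inequalities, and unit vectors $v^1,\dots,v^N\in P_0$ with $N\ge\max\{2,c\Phi(m,\varepsilon)\}$, such that*

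(a) *$0\in\operatorname{int}P_0$, $-4e_n\in P_0$, and $P_0\cap\{x_n\ge3/5\}\subset B$;*

(b) *$v^j_n\ge15/17$, and $|v^i-v^j|>8\sqrt\varepsilon$ for $i\ne j$;*

(c) *the $v^j$ lie in different components of $\{x\in P_0\mid|x|^2\ge1-2\varepsilon\}$.*

The building block is a discrete form of a classical configuration: the two families of mutually tangent spheres that envelop a Dupin cyclide [8]. We place many small copies of the block side by side, in the spirit of the constructions of [5].

*Proof.* We construct a convex piecewise affine function on $\mathbb R^{n-1}$ that touches $|w|^2$ from above at many points. Then we pass from the paraboloid to the sphere. An integer $M\ge1$ and a number $s\in(0,s_0]$ are chosen at the end, where $s_0\le1/8$ is a small constant depending only on $n$.

*The block.* Put $a=1/(4n)$ and $\delta=a/(2M)$. Let $\phi$ be the maximum of the $4M$ affine functions that interpolate $\tau^2$ at two consecutive points of $\delta\mathbb Z\cap[-a,a]$. Between consecutive nodes $\tau_0,\tau_1$,

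$$\phi(\tau)-\tau^2=(\tau-\tau_0)(\tau_1-\tau).\tag{4.1}$$

For a vector $p$, let $\varphi(p)$ be the sum of $\phi$ over its coordinates. Write

$$w=(w_1,w_2,t)\in\mathbb R^{n-q-1}\times\mathbb R^{q-1}\times\mathbb R.$$

For $|t|<1$ put $p_1=w_1/(1+t)$, $p_2=w_2/(1-t)$, and

$$G_1=t+2(1+t)\varphi(p_1),\qquad G_2=-t+2(1-t)\varphi(p_2).$$

Each of $G_1,G_2$ is a maximum of at most $(4M)^{n-q-1}$ affine functions of $w$, with coefficients bounded by $C$. We extend them to $\mathbb R^{n-1}$ as these maxima and put $G_0=\max\{G_1,G_2\}$. Direct computation gives

$$\tfrac{1+t}2G_1+\tfrac{1-t}2G_2=t^2+(1+t)^2\varphi(p_1)+(1-t)^2\varphi(p_2),\tag{4.2}$$

$$G_1-G_2=2t\bigl(1+\varphi(p_1)+\varphi(p_2)\bigr)+2\bigl(\varphi(p_1)-\varphi(p_2)\bigr).\tag{4.3}$$

Let $\Omega$ be the set where $|p_1|_\infty,|p_2|_\infty\le a$ and $|t|\le1/2$. On $\Omega$ we have $|w|\le1$ and $0\le\varphi(p_i)\le1/16$, and (4.2) implies

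$$G_0(w)-|w|^2\ge\tfrac14\Bigl(\sum_{i=1}^2\bigl(\varphi(p_i)-|p_i|^2\bigr)+|G_1-G_2|\Bigr)\ge0.\tag{4.4}$$

Take any $(p_1,p_2)\in(\delta\mathbb Z\cap[-a/2,a/2])^{n-2}$, and choose $t$ so that (4.3) vanishes. Then $|t|\le1/16$, and $G_0(w)=|w|^2$ by (4.2). We call these $(2M+1)^{n-2}$ points *contacts*. They are $c\delta$-separated. Their distance from the complement of $\Omega$ is at least $2c_0$, for a constant $c_0\in(0,1)$ depending only on $n$.

Around a contact with parameters $(p_1^0,p_2^0)$ take the *cell* defined by $|p_i-p_i^0|_\infty\le\delta/4$ and $|t|\le1/2$. The cells are disjoint compact subsets of $\Omega$. We have

$$G_0(w)-|w|^2\ge\delta^2/32\quad\text{on the boundary of each cell}.\tag{4.5}$$

On the lateral boundary this follows from (4.1) and (4.4). For $|t|=1/2$ it follows from (4.4), since (4.3) gives $|G_1-G_2|\ge7/8$.

*The copies.* Choose $C_0\ge2$, depending only on $n$, so that $G_0(w)\le|w|^2$ for $|w|\ge C_0$. Let $Z$ be a maximal $(C_0+1)s$-separated subset of $\{|w|\le1/8\}$. Let $Z'$ be a maximal $c_0s$-separated subset of

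$$\{|w|\le1/2\}\setminus\bigcup_{o\in Z}(o+s\Omega).$$

Define $G$ as the maximum of the functions

$$2\langle o,w\rangle-|o|^2+s^2G_0\bigl((w-o)/s\bigr),\qquad o\in Z,$$

$$2\langle o,w\rangle-|o|^2+c_0^2s^2,\qquad o\in Z'.$$

By (4.4) and the maximality of $Z'$,

$$G(w)\ge|w|^2\quad\text{for }|w|\le1/2.\tag{4.6}$$

Let $w^1,\dots,w^N$ be the images of the contacts under the maps $w\mapsto o+sw$, $o\in Z$. Let $W_j\subset\{|w|\le1/4\}$ be the images of their cells. At $w^j$, the functions belonging to the other centres in $Z$, and those belonging to $Z'$, do not exceed $|w^j|^2$. Hence $G(w^j)=|w^j|^2$.

The points $w^j$ are $(cs/M)$-separated, and

$$N\ge cs^{1-n}M^{n-2},\qquad G\text{ has at most }Cs^{1-n}M^{n-q-1}\text{ affine pieces}.\tag{4.7}$$

Each piece has the form $\langle\xi,w\rangle+\tau$ with $\tau=-|o|^2+O(s)$. So $|\tau|<1$ when $s_0$ is small enough.

*The polytope.* Let $P_0$ be the part of $[-4,4]^n$ on which

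$$\langle\xi,x'\rangle+\tau(1+x_n)\le1-x_n\tag{4.8}$$

holds for all pieces. Since $|\tau|<1$, we have $0\in\operatorname{int}P_0$ and $-4e_n\in P_0$.

For $x_n>-1$ put $w=x'/(1+x_n)$ and $\eta=(1-x_n)/(1+x_n)$. Then the system (4.8) says that $\eta\ge G(w)$, and

$$1-|x|^2=(1+x_n)^2(\eta-|w|^2).\tag{4.9}$$

If $x\in P_0$ and $x_n\ge3/5$, then $G(w)\le\eta\le1/4$. The convex function $G$ is at least $1/4$ on $|w|=1/2$ and at most $1/16$ at $w^1$, so $|w|\le1/2$. Now (4.6) and (4.9) give $|x|\le1$, which proves (a).

Let $v^j$ correspond to $(w,\eta)=(w^j,|w^j|^2)$. These are $(cs/M)$-separated unit vectors in $P_0$, with $v^j_n\ge15/17$.

*The parameters.* Put

$$\lambda=\frac{\varepsilon^{-(n-1)/2}}{\Phi(m,\varepsilon)},\qquad M=\Bigl\lceil\frac{s_0\lambda}{2K}\Bigr\rceil,\qquad s=KM\sqrt\varepsilon,$$

where $K=K(n)$ is large. By (1.2), $1\le\lambda\le\varepsilon^{-1/2}$. Therefore $s\le s_0/2+K\sqrt\varepsilon\le s_0$ for small $\varepsilon$.

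By (4.7), the number of pieces is at most

$$CK^{1-n}\varepsilon^{-(n-1)/2}M^{-q}\le C(2/s_0)^qK^{q+1-n}m.$$

Since $q<n-1$, this is at most $m/2$ for large $K$. For small $\varepsilon$, (1.2) gives $2n\le m/2-1$, which leaves room for the inequalities of the cube.

As $M\le2\lambda$, (4.7) also gives $N\ge c\Phi$. Since $\Phi\ge\varepsilon^{-(n-2)/2}$, we have $N\ge2$ for small $\varepsilon$. Finally $s/M=K\sqrt\varepsilon$, so for large $K$ we obtain (b) and $s^2\delta^2/32>2\varepsilon$.

To prove (c), let $Y=\{x\in P_0\mid|x|^2\ge1-2\varepsilon\}$ and

$$Y_j=\{x\in Y\mid x_n\ge3/5,\ w\in W_j\}.$$

These sets are closed and disjoint, and $v^j\in Y_j$. On $Y_j$, (4.9) gives

$$G(w)-|w|^2\le\eta-|w|^2\le2\varepsilon.$$

Hence $w\in\operatorname{int}W_j$ by (4.5). Also $\eta\le1/16+2\varepsilon<1/4$, that is, $x_n>3/5$. So $Y_j$ is open in $Y$, and (c) follows. $\square$

By (a) and (b), the polytope $P_0\cap\{x_n\ge3/5\}$ shows that Corollary 2.5 has the right order when $\varepsilon$ is small, (1.2) holds and $m\le\varepsilon^{-(n-1)/2}$.

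Let $\mathcal N(m,\varepsilon)$ be the largest number of $\varepsilon$-deep components in a problem (LRCP) with at most $m$ linear inequalities.

**THEOREM 4.2.** *We always have*

$$\mathcal N(m,\varepsilon)\le C\min\{m^q,\ \Phi(m,\varepsilon)\}.$$

*For $\varepsilon\le\varepsilon_0(n)$, the reverse inequality holds with a constant $c$ whenever (1.2) holds or $2n\le m\le\varepsilon^{-1/2}$. For $n=3,4$ these ranges cover all $m\ge2n$.*

*Proof.* Choose one $\varepsilon$-deep point $v$ in each deep component. The set $X(v)$ is nonempty and lies in that component. So the upper bound follows from Corollary 2.4 and from the bound $Cm^q$ on the number of vertices [9].

Under (1.2), take $P=(1+\varepsilon)P_0$ and use (c), noting that $(1+\varepsilon)^{-2}\ge1-2\varepsilon$.

For $2n\le m\le\varepsilon^{-1/2}$ we use the familiar product of polygons. Put $M=\lfloor c_1m\rfloor$ with a small constant $c_1=c_1(n)$. If $M<3$, the cube $[-2,2]^n$ suffices.

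Otherwise, take the product of $q$ regular $M$-gons inscribed in the unit circle, with an extra factor $[-1,1]$ if $n$ is odd. It has at most $m$ facets. Scale it so that its vertices have norm $1+\varepsilon$. Before scaling, each polygonal factor of a feasible point has squared norm at least $1-2n\varepsilon>\cos^2(\pi/M)$. Such points of a polygon form $M$ components, so there are at least $M^q$ deep components. $\square$

We now show that no other choice of directions improves on Algorithm 3.2 in the range (1.2).

**THEOREM 4.3.** *Let $\varepsilon$ be small enough in terms of $n$, and let (1.2) hold. There are a matrix $A$ with at most $m$ rows and a vector $d$ with the following property. For every deterministic or random list of $T$ trials, chosen independently of $b$ and $z$, there are $b$ and an $\varepsilon$-improvable local solution $z$ of (LRCP) such that*

$$\Pr\{\text{some trial succeeds}\}\le CT/\Phi(m,\varepsilon).$$

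*This problem satisfies the assumptions of [13]. Namely, the reverse convex constraint is active at every global solution, and for each $y\in P$ with $|y|=1$ there is $h\in P$ with $\langle y,h-y\rangle>0$.*

*Proof.* Let $A$ be the matrix of $P_0$. Choose $d$ with a unique minimizer $x^*$ on $P_0$, and so close to $-e_n$ that

$$\langle d,x\rangle<\langle d,\bar x\rangle\quad\text{whenever }x,\bar x\in P_0,\ x_n\ge4/5,\ \bar x_n\le3/5.\tag{4.10}$$

The balls $B_j=v^j+4\sqrt\varepsilon B$ are disjoint, and for small $\varepsilon$ they lie in $\{x_n\ge4/5\}$. Discard the index $j$, if there is one, with $x^*\in B_j$. For the remaining indices put

$$H_j(x)=\lambda_j(x+v^j),\qquad P_j=H_j(P_0),\qquad1+\varepsilon\le2\lambda_j\le1+2\varepsilon.$$

All the $P_j$ have the matrix $A$. Choose $\lambda_j$ so that no face of $P_j$ has its affine hull at distance exactly $1$ from the origin. This ensures the second assumption, since a point $y$ violating it would expose such a face.

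Let $x\in P_0$, $x_n\ge3/5$ and $|H_j(x)|\ge1$. By (a) and the parallelogram law,

$$|x-v^j|^2\le4-\lambda_j^{-2}\le16\varepsilon.$$

So the feasible set of the problem on $P_j$ is the union of two disjoint compact parts. The upper part lies in $H_j(B_j)$ and contains the $\varepsilon$-deep point $H_j(v^j)$. The lower part lies in $H_j(\{x_n\le3/5\})$ and contains $H_j(-4e_n)$, whose norm is at least $3/2$.

By (4.10), all global solutions lie in the upper part. A global solution of norm greater than $1$ would minimize $d$ over $P_j$, which is impossible because $x^*\notin B_j$. This gives the first assumption.

Let $z^j$ minimize $d$ over the lower part. It is a local solution, and it is $\varepsilon$-improvable by (4.10). No point of $F(z^j)$ in the lower part has norm greater than $1$. Otherwise a small step from it towards $H_j(v^j)$ would contradict the choice of $z^j$.

Thus a successful outcome $u$ lies in the upper part, where $\langle d,u\rangle<\langle d,z^j\rangle$. By convexity, $u$ is then the lexicographic maximizer over all of $P_j$. Consequently the lexicographic maximizer of the same trial over $P_0$ lies in $B_j$. So each trial succeeds for at most one index $j$.

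Averaging over the remaining indices, of which there are at least $N-1$, gives one for which the probability of any success is at most $T/(N-1)\le CT/\Phi$. $\square$

## 5. Concluding remarks

For small $\varepsilon$ and in the range (1.2), facet normals and random directions together form an optimal test, up to a factor depending on $n$. The reason is inequality (2.7). If a deep component is rarely reached by a random direction, then it is often reached by random tie-breaking on some facet.

Theorem 4.3 also measures how much Proposition 4.1 of [13] depends on the choice of maximizer. For $n=4$ and $m=\lceil\varepsilon^{-1/2}\rceil$, any lexicographic rule fixed in advance needs order $m^2$ linearized problems, whatever the directions.

Two points remain unsettled. First, for $n\ge5$ and $\varepsilon^{-1/2}\ll m\ll\varepsilon^{-(n-q-1)/2}$, our upper bounds hold but we have not determined the true order. Second, Theorem 3.3 gives a probability for each instance. We have not shown that a single list of $O(\Phi)$ trials works for all right-hand sides at once.

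## References

[1] E. M. Bronshtein and L. D. Ivanov, *The approximation of convex sets by polyhedra*, Siberian Mathematical Journal **16** (1975), 852–853.

[2] R. M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, Journal of Approximation Theory **10** (1974), 227–236.

[3] H. Edelsbrunner, M. Kahle, and S. Kanazawa, *Maximum persistent Betti numbers of Čech complexes*, preprint, 2024.

[4] H. Edelsbrunner and J. Pach, *Maximum Betti numbers of Čech complexes*, Proceedings of the 40th International Symposium on Computational Geometry, 2024.

[5] J. Erickson, *Nice point sets can have nasty Delaunay triangulations*, Discrete & Computational Geometry **30** (2003), 109–132.

[6] D. Fortin and I. Tseveendorj, *Global optimization and multi knapsack: a percolation algorithm*, European Journal of Operational Research **154** (2004), 46–56.

[7] M. Katchalski and A. Meir, *On empty triangles determined by points in the plane*, Acta Mathematica Hungarica **51** (1988), 323–328.

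[8] J. C. Maxwell, *On the cyclide*, Quarterly Journal of Pure and Applied Mathematics **9** (1868), 111–126.

[9] P. McMullen, *The maximum numbers of faces of a convex polytope*, Mathematika **17** (1970), 179–184.

[10] C. A. Rogers and G. C. Shephard, *Convex bodies associated with a given convex body*, Journal of the London Mathematical Society **33** (1958), 270–281.

[11] R. Seidel, *The upper bound theorem for polytopes: an easy proof of its asymptotic version*, Computational Geometry **5** (1995), 115–116.

[12] A. S. Strekalovsky and I. Tseveendorj, *Testing the $\mathfrak R$-strategy for a reverse convex problem*, Journal of Global Optimization **13** (1998), 61–74.

[13] I. Tseveendorj, *Reverse convex problems: an approach based on optimality conditions*, Journal of Applied Mathematics and Decision Sciences (2006), 1–16.
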